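\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Main Theorem}

\begin{document}
\title{The Limiting Privacy Loss of Projected DP-SGD\\ for Arbitrary Losses}
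\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only its last iterate is released, projected DP-SGD has bounded privacy loss, however long it runs and whatever the loss function. The size of this limiting loss has remained unknown. Let $\eta$ be the learning rate, $C$ the clipping constant, $D$ the diameter of the domain, $\sigma^2$ the noise variance, and $\Lambda=\eta CD/\sigma^2$. For large $\Lambda$, with $n$ samples in dimension $d$, we show that the worst-case limiting value of $\delta$ at $\eps=0$ is of order $\min\{1,(1+\Lambda/d)^{\Theta(d)}/n\}$. This holds when $\eta C\le D$ and the batches are not too small. Thus the loss is polynomial in $\Lambda$ in any fixed dimension, and exponential in $\Lambda$ in high dimension. The lower bound is realized by infinitely differentiable losses. We also give explicit dimension-free bounds that strictly improve the theorem of Asoodeh and Diaz for all parameter values, and a counterpart for regularized (unprojected) DP-SGD. The main tool is a finite-time perturbation inequality for Markov chains that is polylogarithmic in the time horizon and assumes no mixing.
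\end{abstract}

\section{Introduction}

The standard algorithm for private training, \textsf{DP-SGD}, clips the gradient of each sample and adds Gaussian noise to each update \cite{abadi}. Its usual analysis charges for every iteration, so the resulting guarantee eventually becomes void. If the intermediate iterates are hidden, later iterations can erase what earlier ones leaked \cite{feldman}. For smooth convex problems that are strongly convex or have a bounded domain, this effect keeps the privacy loss bounded at all times \cite{chourasia,ye,altschuler}.

Asoodeh and Diaz \cite{AD} proved that neither convexity nor smoothness is needed on a bounded domain. With batches of size $b$ and $p=b/n$, their main theorem gives $(\eps,\delta)$-differential privacy after $T$ iterations with
\begin{equation}\label{eq:AD}
 \delta\le\frac{1-[(1-p)\theta]^T}{1-(1-p)\theta}\,p\theta,
 \qquad \theta\coloneqq\theta_\eps\Big(\frac{D+2\eta C}{\sigma}\Big),
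\end{equation}
where $\theta_\eps$ is the Gaussian privacy profile recalled in Sec.~\ref{sec:prelim}. For $\eps=0$ and $D\gg\sigma$, the limit of \eqref{eq:AD} is small only if $n/b$ exceeds $e^{D^2/(8\sigma^2)}$. For full batches it does not depend on $n$ at all. Later R\'enyi bounds for non-convex losses \cite{chien,liang} assume regular gradients, and their limits contain a term that does not vanish as $n\to\infty$.

This leaves open how much data makes \textsf{DP-SGD} private for every loss function and every running time. We answer this question up to a constant factor in the exponent, in every dimension.

\subsection{Our Contributions and Techniques}

We work in the setting of \eqref{eq:AD}. Let $\calW\subset\R^d$ be closed and convex with diameter at most $D$, let $\Pi$ be the projection onto it, and let $\sigma>0$. On a dataset $(x_1,\dots,x_n)$, the algorithm draws $W_0\sim\mu_0$ and iterates
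\begin{equation}\label{eq:sgd}
 W_t=\Pi\big[\psi_{B_t}(W_{t-1})+\sigma Z_t\big],\qquad
 \psi_B(w)=w-\frac{\eta}{b}\sum_{i\in B}\Clip\big(\nabla\ell(w,x_i)\big).
\end{equation}
Here $\Clip(v)=\min\{1,C/\|v\|\}v$, the $Z_t$ are standard Gaussian vectors, and the $B_t$ are uniform subsets of $[n]$ of size $b$, all independent. We assume only that $\nabla\ell(\cdot,x)$ is Borel.

Let $\delta_k(\eps)$ be the least $\delta$ such that releasing $W_t$ is $(\eps,\delta)$-differentially private for every $t\le k$ and every choice of $\calW$, $\ell$ and $\mu_0$. We study $\delta_\infty(\eps)\coloneqq\sup_k\delta_k(\eps)$ in terms of
\[
 L\coloneqq\frac{\eta C}{\sigma},\qquad
 \Delta\coloneqq\frac{2L}{b},\qquad
 \Lambda\coloneqq\frac{\eta CD}{\sigma^2},\qquad
 H\coloneqq d\log\Big(1+\frac{\Lambda}{d}\Big).
\]
In units of the noise, $L$ bounds one gradient step and $\Delta$ bounds its sensitivity.

\begin{theorem*}
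There are absolute constants $c_1,c_2,\Lambda_0>0$ such that, if $\eta C\le D$, $\Lambda\ge\Lambda_0$ and $\Delta\sqrt\Lambda\le d$, then
\begin{equation}\label{eq:main}
 \frac14\min\Big\{1,\frac{(1+\Lambda/d)^{c_1d}}{n}\Big\}
 \le\delta_\infty(0)\le\frac{(1+\Lambda/d)^{c_2d}}{n}.
\end{equation}
Moreover, for every $\eps\ge0$, the right side is an upper bound on $\delta_\infty(\eps)$ and the left side is a lower bound on $\eps+\delta_\infty(\eps)$.
\end{theorem*}

Only the upper bound uses the condition $\Delta\sqrt\Lambda\le d$. It holds whenever $bd\ge2\Lambda$. It also holds for every $b$ under the Langevin scaling $\sigma^2=2\eta$ with $\eta$ small. Under that scaling the limit of \eqref{eq:AD} tends to $1$ as $\eta\to0$, whereas \eqref{eq:main} does not depend on $\eta$.

The proof has three parts. First, a reflection coupling shows that the iteration forgets its past after $e^{O(\Lambda)}/L^2$ steps, so composition has to be paid only over that window. This gives explicit dimension-free bounds (Theorem~\ref{thm:free}).

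Second, in low dimension the iterate has too little room to accumulate evidence throughout such a window. It behaves like a memory with $e^{O(H)}$ states. We prove that a time-homogeneous chain with $N$ effective states amplifies a relative perturbation by at most a polynomial in $N$ and in the \emph{logarithm} of the running time (Proposition~\ref{prop:perturb}). This gives the upper bound (Theorem~\ref{thm:upper}).

Third, a loss function can exploit $e^{\Omega(H)}$ states. We confine the iterate near a long curve and let the sensitive sample push it slowly along that curve. Its position then acts as a counter, which gives the lower bound (Theorem~\ref{thm:lower}).

\subsection{Comparison with Previous Work}

The closest work is \cite{AD}. Theorem~\ref{thm:free} strictly improves \eqref{eq:AD} for all parameter values, and \eqref{eq:main} replaces the exponent $D^2/\sigma^2$ by one of the correct order.

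The shifted-divergence method of \cite{feldman,altschuler} has been extended to non-convex composite losses \cite{kong}, H\"older gradients \cite{chien}, smooth losses \cite{liang}, and general moduli of continuity \cite{bravo}. Bravo \textit{et al.}\ \cite{bravo} observe that it yields no nontrivial amplification for nondifferentiable convex losses, even as $n\to\infty$. Our bounds need no regularity and decay as $1/n$ uniformly in time. When $n$ is small and $\eps$ is large, the shift-based bounds can still be the better ones.

Daeijavad and Asoodeh \cite{DA} recently proved a multi-step contraction of the hockey-stick divergence, and used it to find the sharp exponent of the mixing time of projected Langevin Monte Carlo with smooth non-convex potentials. Lemma~\ref{lem:coupling} plays the same role here; it is a standard use of reflection coupling \cite{LR,DBD}. Deducing stability from mixing is also classical \cite{mitrophanov}. In particular, sticky couplings give time-uniform total variation bounds between processes with different, sufficiently regular drifts \cite{EZ,sticky}. Bertazzi \textit{et al.}\ \cite{bertazzi} prove time-uniform privacy for unprojected non-convex Langevin algorithms. Theorems~\ref{thm:free} and~\ref{thm:reg} adapt this circle of ideas to clipped, subsampled gradients. Bounds of that kind grow with the mixing time. The main novelty here is Theorem~\ref{thm:upper}, which avoids this cost, together with the matching Theorem~\ref{thm:lower}.

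For \emph{stationary} distributions of finite chains, perturbation bounds depending only on the number of states go back to Hellman and Cover \cite{HC} and O'Cinneide \cite{ocinneide}. We need a bound at a fixed time and on a continuous space, and we know of no earlier one. One step of its proof is a quantitative relative of the Dmitriev--Dynkin restriction on the eigenvalues of stochastic matrices \cite{DD}.

As for lower bounds, \cite{altschuler} settles the smooth convex case. Annamalai \cite{annamalai} gives a non-convex loss for which the last iterate of unprojected \textsf{DP-SGD} leaks as much as the whole trajectory. Our construction has to fit inside a bounded set. It borrows the counter from \cite{HC}, curves on tori from analog coding \cite{VC}, and an elementary form of Alberti's Lusin-type theorem for gradients \cite{alberti}.

\subsection{Notation}

For a Markov kernel $\sK$, we write $\sK(x)$ for its output law at $x$ and $\sK\mu$ for its output law on an input of law $\mu$. Maps are regarded as deterministic kernels. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the supremum norm. We let $[n]=\{1,\dots,n\}$ and let $Q$ be the standard Gaussian tail function. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

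\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

\begin{defn}
For $\eps\ge0$, the hockey-stick divergence is $\sE_\eps(\mu\|\nu)=\sup_A[\mu(A)-e^\eps\nu(A)]$. An algorithm is $(\eps,\delta)$-differentially private if its output laws $\mu,\nu$ on any two neighboring datasets, meaning datasets that differ in one entry, satisfy $\sE_\eps(\mu\|\nu)\le\delta$.
\end{defn}

This divergence is jointly convex and obeys the data processing inequality, and $\sE_0$ is the total variation distance $\TV$. The definition gives
\begin{equation}\label{eq:basic}
 \sE_\eps(\mu\|\nu)\le\TV(\mu,\pi)+\sE_\eps(\pi\|\nu),
 \qquad \sE_\eps\le\TV\le\eps+\sE_\eps .
\end{equation}

\subsection{Contraction and Moment Inequalities}

Two Gaussian laws with covariance $\sigma^2\mathbf I$ and means at distance $\sigma r$ have divergence
\[
 \theta_\eps(r)=Q\Big(\frac\eps r-\frac r2\Big)-e^\eps Q\Big(\frac\eps r+\frac r2\Big).
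\]
This function is strictly increasing in $r$, and $\theta_0(r)=1-2Q(r/2)$. We use four known facts.
\begin{itemize}
\item[(F1)] For any kernel, $\sE_\eps(\sK\mu\|\sK\nu)\le\sE_\eps(\mu\|\nu)\sup_{x,y}\sE_\eps(\sK(x)\|\sK(y))$ \cite{ADC}.
\item[(F2)] An adaptive composition of $k$ Gaussian mechanisms, each with unit variance and sensitivity at most $\Delta$, is $(\eps,\theta_\eps(\Delta\sqrt k))$-differentially private \cite{DRS}.
\item[(F3)] If $q\ge2$, $X,Y\in L^q$ and $\E[Y|X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ \cite{rio}.
\item[(F4)] If $q\ge2$ and $Z\sim\mathcal N(0,1)$, then $\|e^{aZ-a^2/2}-1\|_q^2\le e^{(q-1)a^2}-1$. This is Gaussian $(2,q)$-hypercontractivity \cite{nelson} applied to $e^{a'Z-a'^2/2}-1$ with $a'=a\sqrt{q-1}$.
\end{itemize}

\section{Main Results}

We first collect three tools and then apply them to two versions of \textsf{DP-SGD}. All proofs are in Appendix~\ref{app:proofs}. For $\lambda\in[0,1)$ and a closed convex set $\calW$, possibly unbounded, consider
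\begin{equation}\label{eq:general}
 W_t=\Pi\big[\psi_{B_t}(W_{t-1})-\lambda W_{t-1}+\sigma Z_t\big].
\end{equation}
Let $\sK$ and $\sK'$ be its kernels on two neighboring datasets. The first lemma measures how fast the iteration forgets.

\begin{lemma}\label{lem:coupling}
Two copies of \eqref{eq:general} on the same dataset admit a Markov coupling whose distance $R_t$ is absorbed at $0$ and satisfies, given $R_0=r$,
\[
 \Prob(R_m>0)\le\theta_0\Big(\frac{r+2m\eta C}{\sigma\sqrt m}\Big),\qquad
 \E R_m\le(1-\lambda)^mr+\frac{2\eta C}{\lambda}\quad(\text{if }\lambda>0).
\]
Moreover, the kernel $\sG_m(\xi)\coloneqq\sK^{m-1}\Pi\,\mathcal N(\xi,\sigma^2\mathbf I)$ satisfies
\[
 \TV\big(\sG_m(\xi),\sG_m(\xi')\big)\le\theta_0\Big(\frac{\|\xi-\xi'\|+2(m-1)\eta C}{\sigma\sqrt m}\Big).
\]
\end{lemma}

The second is a composition bound for a window of $k$ steps.

\begin{lemma}\label{lem:window}
Let $q\ge2$ and $v_q\coloneqq16(q-1)^2L^2e^{(q-1)\Delta^2}/n^2$. For every $\mu$ and $k$, the density $M$ of $(\sK')^k\mu$ with respect to $\sK^k\mu$ exists and satisfies $\|M-1\|^2_{L^q(\sK^k\mu)}\le e^{kv_q}-1$. In particular,
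\begin{equation}\label{eq:windowTV}
 \TV\big(\sK^k\mu,(\sK')^k\mu\big)\le 4L\sqrt k\,e^{\Delta^2/2}/n.
\end{equation}
\end{lemma}

The third tool replaces the factor $\sqrt k$ in \eqref{eq:windowTV} by a power of $\log k$ when the chain has few effective states.

\begin{proposition}\label{prop:perturb}
Let $\sP,\sP'$ be Markov kernels on a measurable space $\mathcal S$. Let $N,J\ge1$ be integers, $\kappa\in(0,1]$ and $\alpha>0$. Assume the following.
\begin{itemize}
\item[(a)] $\sP=\sG\circ\Psi$ for kernels $\Psi$ from $\mathcal S$ to a space $\Xi$ and $\sG$ from $\Xi$ to $\mathcal S$. Moreover, $\Xi=\Xi_1\cup\dots\cup\Xi_N$, and $\TV(\sG(\xi),\sG(\xi'))\le1-\kappa$ whenever $\xi,\xi'$ lie in the same $\Xi_i$.
\item[(b)] For every $x$, the variation measure satisfies $|\sP'(x)-\sP(x)|\le\alpha\sP(x)+\varrho_x$ for some measure $\varrho_x$ of mass at most $\alpha/J$.
\end{itemize}
Then, for every $\mu$ and $t\le J$,
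\[
 \TV\big(\sP^t\mu,(\sP')^t\mu\big)\le c\,N^9\kappa^{-5}\log^3(2J)\,\alpha .
\]
\end{proposition}

The chain here may be periodic or reducible.

\subsection{Projected DP-SGD}

We now take $\lambda=0$ and $\calW$ of diameter at most $D$, which is the iteration \eqref{eq:sgd}.

\subsubsection{Dimension-Free Upper Bounds}

Let $\gamma_m\coloneqq\theta_0\big((D+2m\eta C)/(\sigma\sqrt m)\big)$.

\begin{theorem}\label{thm:free}
For all $\eps\ge0$ and all integers $j,m\ge1$,
\begin{equation}\label{eq:window}
 \delta_\infty(\eps)\le\delta_{jm}(\eps)+\gamma_m^j\,\delta_\infty(0),\qquad
 \delta_\infty(0)\le\tau\coloneqq\min\Big\{\gamma_1,\ \inf_{m\ge1}\frac{\delta_m(0)}{1-\gamma_m}\Big\}.
\end{equation}
With $\theta$ as in \eqref{eq:AD}, for every $T\ge1$,
\begin{equation}\label{eq:strict}
 \delta_T(\eps)\le\frac{1-[(1-p)\theta]^T}{1-(1-p)\theta}\,p\big[\tau\theta+(1-\tau)\theta_\eps(\Delta)\big].
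\end{equation}
If $\eta C\le D$, then $m_*\coloneqq\lceil D/(2\eta C)\rceil$ satisfies $m_*L^2\le\Lambda$ and $1-\gamma_{m_*}\ge\kappa_*\coloneqq2Q(\frac32\sqrt\Lambda)$, and
\begin{equation}\label{eq:explicit}
 \delta_\infty(0)\le\frac{4\sqrt\Lambda\,e^{\Delta^2/2}}{\kappa_*\,n}.
\end{equation}
\end{theorem}

Since $\tau<1$ and $\theta_\eps(\Delta)<\theta$, the bound \eqref{eq:strict} is always strictly below \eqref{eq:AD}. Any composition accountant can supply $\delta_{jm}(\eps)$ in \eqref{eq:window}; Appendix~\ref{app:conversion} gives closed forms.

For instance, take the parameters of \cite[Fig.~1]{AD}: $D=3$, $C=2$, $\eta=0.01$, $\sigma=1$ and $p=10^{-3}$. Convexity gives $\delta_1(0)\le p\theta_0(0.04)$, so $\delta_\infty(0)\le1.3\times10^{-4}$. The limit of \eqref{eq:AD} needs $\eps>3$ to reach even $\delta=10^{-3}$.

\subsubsection{Dimension-Dependent Upper Bound}

Applying Proposition~\ref{prop:perturb} to blocks of about $d/L^2$ iterations reduces the exponent from $\Lambda$ to $H$.

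\begin{theorem}\label{thm:upper}
If $\eta C\le D$ and $\Lambda\ge1$, then $\delta_\infty(0)\le e^{c(H+\Delta\sqrt\Lambda)}/n$.
\end{theorem}

\subsubsection{Lower Bounds}

The next lemma lets us design the updates without checking that they are gradients.

\begin{lemma}\label{lem:realize}
Let $f_1,\dots,f_r:\R^d\to\R^d$ be Borel with $\|f_i\|\le\eta C$ everywhere. Run \eqref{eq:sgd} on data in $[r]$, with $f_i(w)$ in place of $-\eta\Clip(\nabla\ell(w,i))$. For fixed $n$, $T$, $\calW$ and $\mu_0$, there are $C^\infty$ losses that reproduce the law of $W_T$ on all datasets with arbitrarily small total variation error.
\end{lemma}

The counter lives on a long curve that stays away from itself.

\begin{lemma}\label{lem:curve}
Let $k\ge1$ be an integer, $R>0$, $0<\beta\le1/240$ and $\bar s=\beta R(30\beta)^{-k}$. There is a smooth unit-speed curve $\Gamma:\R\to\R^{2k}$ with $\|\Gamma\|\le R$, $\|\Gamma''\|\le2/R$, $\|\Gamma'''\|\le4/R^2$, and
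\[
 \|\Gamma(s)-\Gamma(s')\|\ge\min\{|s-s'|/2,\ \beta R\}\qquad\text{whenever }|s-s'|\le\bar s .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\eta C\le D$. There are absolute constants $c_1,\Lambda_0>0$ such that, for all $d$ and all $b\le n$,
\begin{align}
 \delta_\infty(0)&\ge\tfrac14\min\{1,\ e^{c_1H}/n\}\qquad\text{if }\Lambda\ge\Lambda_0,\label{eq:lower1}\\
 \delta_\infty(0)&\ge\tfrac16\min\{1,\ p(e^{L^2/(8b)}-1)\}.\label{eq:lower2}
\end{align}
Both bounds remain true if only $C^\infty$ losses are allowed.
\end{theorem}

Under the hypotheses of the Main Theorem we have $L^2\le\Lambda$, so $\Delta\sqrt\Lambda\le\min\{d,2\Lambda\}$. Since $H\ge\min\{d,\Lambda\}\log2$, this is at most $3H$. The Main Theorem therefore follows from Theorem~\ref{thm:upper}, \eqref{eq:lower1} and \eqref{eq:basic}. Inequality \eqref{eq:lower2} shows that the upper bound in \eqref{eq:main} needs some condition on the batch size.

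\subsection{Regularized DP-SGD}

Now take $\calW=\R^d$ and $\lambda\in(0,1)$ in \eqref{eq:general}, and define $\tilde\delta_k$ and $\tilde\delta_\infty$ for this iteration as before. Convergence in this case was left open in \cite{AD}.

\begin{theorem}\label{thm:reg}
Let $m=\lceil1/\lambda\rceil$ and $\kappa_\lambda=2Q(6L/\sqrt\lambda)$. For all $\eps\ge0$ and $j\ge1$,
\[
 \tilde\delta_\infty(\eps)\le\tilde\delta_{jm}(\eps)+\tfrac32(1-\kappa_\lambda/6)^j .
\]
\end{theorem}

Hence, for each $\delta>0$, the privacy parameter $\eps$ is bounded uniformly in time and dimension, and it is $O(1/n)$ as $n\to\infty$ (Appendix~\ref{app:conversion}).

\section{Discussion}

Two resources limit what the last iterate reveals: how long it remembers, and how many states it can hold reliably. In fixed dimension the second is the bottleneck. Once $d$ is of order $\Lambda$, both are exponential in $\Lambda$.

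Some questions remain open. We have not optimized $c_1$, $c_2$ or $\Lambda_0$, and the values given by our proofs are poor, so numerical guarantees should be taken from Theorem~\ref{thm:free}. When $\Delta\sqrt\Lambda\gg d$, the batch size enters our upper exponent as $L\sqrt\Lambda/b$ and our lower exponent as $L^2/b$, and we have not closed this gap. Finally, the losses in Theorem~\ref{thm:lower} have no uniform bound on their second derivatives. We do not know the analogue of \eqref{eq:main} under such a bound.

\appendices
\section{Conversion of Privacy Loss Bounds}\label{app:conversion}

Fix $\delta\in(0,1/4]$. In the projected case with $\eta C\le D$, let $k=m_*\lceil\kappa_*^{-1}\log(2/\delta)\rceil$. In the regularized case, let $k=\lceil1/\lambda\rceil\lceil6\kappa_\lambda^{-1}\log(3/\delta)\rceil$. By Theorems~\ref{thm:free} and~\ref{thm:reg}, an $(\eps,\delta/2)$ guarantee for up to $k$ steps implies an $(\eps,\delta)$ guarantee for any number of steps.

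Condition on the batches and apply (F2). Since $\theta_\eps(r)\le Q(\eps/r-r/2)$, we may take
\[
 \eps=\tfrac12k\Delta^2+\Delta\sqrt{2k\log(1/\delta)} .
\]
For full batches, $\Delta=2L/n$. To benefit from subsampling, let $q=\log(2/\delta)$ and
\[
 \eps=16\,qL\sqrt k\,e^{q\Delta^2/2}/n .
\]
This value is valid whenever it is at most $1$. Indeed, then $2kv_q\le(\eps/e)^2$, so Lemma~\ref{lem:window} gives $\|M-1\|_q\le\eps/e$. It follows that $\E(M-e^\eps)_+\le\eps^{1-q}\|M-1\|_q^q\le\delta/2$.

\section{Proofs of the Main Results}\label{app:proofs}

We rescale space so that $\sigma=1$. Then $\eta C=L$ and $\Lambda=LD$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:coupling}}]
Let $(\beta_s)_{s\ge0}$ be a standard real Brownian motion. Both copies use the same batches. At step $t$, let $\xi,\xi'$ be their positions just before the noise is added, so that $\|\xi-\xi'\|\le(1-\lambda)R_{t-1}+2L$. If $\xi=\xi'$, use the same noise.

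Otherwise, let $s_*$ be the first $s\in[t-1,t]$ at which $\|\xi-\xi'\|+2(\beta_s-\beta_{t-1})=0$, and let $s_*=t$ if there is none. Orthogonally to $\xi-\xi'$, give both copies the same fresh Gaussian noise. In the direction of $\xi-\xi'$, give them the noises
\[
 \beta_t-\beta_{t-1}\qquad\text{and}\qquad-(\beta_{s_*}-\beta_{t-1})+(\beta_t-\beta_{s_*}).
\]
Both are standard Gaussian by the reflection principle. Since $\Pi$ is non-expansive,
\[
 R_t\le\|\xi-\xi'\|+2(\beta_{s_*}-\beta_{t-1}).
\]
Optional stopping gives $\E R_t\le(1-\lambda)\E R_{t-1}+2L$, and hence the bound on $\E R_m$.

If $R_m>0$, no zero was hit. By induction $R_t\le r+2tL+2\beta_t$ for $t\le m$, and $r+2mL+2\beta_s>0$ for all $s\le m$. The last event has probability $\theta_0((r+2mL)/\sqrt m)$. Starting the same construction at given points $\xi,\xi'$ omits one gradient step and proves the claim about $\sG_m$.
\end{proof}

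\begin{proof}[\textbf{Proof of Lemma~\ref{lem:window}}]
Suppose the datasets differ in entry $n$. If $b<n$, generate a batch as follows. Draw a uniform $(b-1)$-subset $A$ of $[n-1]$ and a uniform $i\in[n-1]\setminus A$. Use $A\cup\{n\}$ with probability $p$ and $A\cup\{i\}$ otherwise.

Given the current point and $(A,i)$, the two laws before projection have densities $g=(1-p)g_0+pg_1$ and $g'=(1-p)g_0+pg_2$. Here $g_0,g_1,g_2$ are Gaussian densities with identity covariance whose means are pairwise within $\Delta$. If $b=n$, the same holds with $g_0=g_1$. Convexity of $x\mapsto x^{1-q}$, the triangle inequality and (F4) give
\[
 \Big\|\frac{g'}g-1\Big\|_{L^q(g)}\le p\max_{l\in\{0,1\}}\Big\|\frac{g_2-g_1}{g_l}\Big\|_{L^q(g_l)}
 \le2p\sqrt{e^{(q-1)\Delta^2}-1}\le\sqrt{\frac{v_q}{q-1}},
\]
where we used $p\Delta=2L/n$. The $q$th power of the left side is an $f$-divergence. So the bound survives averaging over $(A,i)$ and projecting.

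Let $M_t$ be the likelihood ratio of the two trajectories up to time $t$. It is a martingale with $M_0=1$ and $(q-1)\|M_t-M_{t-1}\|_q^2\le v_q\|M_{t-1}\|_q^2$. Two applications of (F3) give
\[
 \|M_t\|_q^2\le(1+v_q)^t,\qquad\|M_t-1\|_q^2\le\|M_{t-1}-1\|_q^2+v_q(1+v_q)^{t-1}.
\]
Thus $\|M_k-1\|_q^2\le(1+v_q)^k-1$, and data processing transfers this to the last iterate. Finally, $\TV\le\min\{1,\frac12\sqrt{e^{kv_2}-1}\}\le\sqrt{kv_2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:perturb}}]
For a bounded measurable $u:\mathcal S\to\mathbb C$, write
\[
 Pu(x)=\int u\dd\sP(x),\qquad a_u(x)=\int|u-Pu(x)|\dd\sP(x),
\]
and define $P'u$ similarly. For fixed $x$, the map $u\mapsto a_u(x)$ is a seminorm. By (b), for every $y\in\mathbb C$,
\begin{equation}\label{eq:star}
 |(P'-P)u(x)|\le\alpha\int|u-y|\dd\sP(x)+\frac\alpha J\|u-y\|_\infty .
\end{equation}
Set $A=192\pi N^3/\kappa^2$ and $B=2N^2\log(1+2J)$. We may assume $\alpha B\le\kappa/20$, since otherwise the claimed bound exceeds $1$. Throughout, $(X_t)$ denotes a chain with kernel $\sP'$.

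\smallskip\noindent\textit{Step 1: a function can concentrate near only $N$ values.}
Given $u$ and $\zeta>0$, we claim that there is a set $\calC\subset\mathbb C$ of at most $N$ points such that
\begin{equation}\label{eq:values}
 \dist(y,\calC)\le\frac2\kappa\int|u-y|\dd(\sG\nu)+\zeta
\end{equation}
for all $y\in\mathbb C$ and all laws $\nu$ on $\Xi$.

For each nonempty $\Xi_i$, choose $(\xi_i,y_i)$ that minimizes $\int|u-y|\dd\sG(\xi)$ over $\Xi_i\times\mathbb C$ up to an error $\kappa\zeta$. Let $\calC=\{y_i\}_i$. For $\xi\in\Xi_i$, the measure $\sG(\xi)\wedge\sG(\xi_i)$ has mass at least $\kappa$. Integrating $|y-y_i|\le|u-y|+|u-y_i|$ against it gives
\[
 \kappa|y-y_i|\le2\int|u-y|\dd\sG(\xi)+\kappa\zeta .
\]
Averaging over $\xi\sim\nu$ proves \eqref{eq:values}. Note that every $\sP^t(x)$ with $t\ge1$ has the form $\sG\nu$.

\smallskip\noindent\textit{Step 2: approximate eigenvalues on the unit circle are near roots of unity.}
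For real $\omega$, let $\phi(\omega)=\min_{1\le q\le2N}\dist(q\omega,2\pi\mathbb Z)$. The pigeonhole principle gives $\phi(\omega)<\pi/N$. We claim that every bounded measurable $v$ satisfies
\begin{equation}\label{eq:eigen}
 \phi(\omega)\|v\|_\infty\le A\,\|e^{i\omega}Pv-v\|_\infty .
\end{equation}
Assume $\phi=\phi(\omega)>0$ and $\|v\|_\infty=1$, and take any $\zeta>\|e^{i\omega}Pv-v\|_\infty$. After multiplying $v$ by a phase, there is $x$ with $v(x)$ real and at least $1-\zeta$. Telescoping gives $\|e^{i\omega t}P^tv-v\|_\infty\le t\zeta$. Hence $\operatorname{Re}\big(e^{i\omega t}P^tv(x)\big)\ge1-2t\zeta$ for $t\ge1$. Since $|z-1|^2\le2(1-\operatorname{Re}z)$ on the unit disk,
\[
 \int|v-e^{-i\omega t}|\dd\sP^t(x)\le2\sqrt{t\zeta}.
\]
Let $q$ attain $\phi$, let $g=\lfloor\pi/(N\phi)\rfloor$, and let $t_j=1+jgq$ for $0\le j\le N$. Then $t_j\le3\pi N/\phi$ and $g\phi\in[\pi/(2N),\pi/N]$. So the $N+1$ points $e^{-i\omega t_j}$ are pairwise at distance at least $1/N$.

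Apply \eqref{eq:values} to $v$ with an arbitrarily small error. Two of these points share a nearest point of $\calC$, so
\[
 \frac1N\le\frac8\kappa\sqrt{\frac{3\pi N\zeta}{\phi}} .
\]
This says $\phi\le A\zeta$, which proves \eqref{eq:eigen}.

\smallskip\noindent\textit{Step 3: approximate eigenfunctions fluctuate little along the chain.}
Let $S\in[J]$ and $\zeta>0$. Suppose that $\|v\|_\infty\le S\zeta$ and $\|e^{i\omega}Pv-v\|_\infty\le\zeta$. We claim that, for any law of $X_0$,
\begin{equation}\label{eq:variation}
 \sum_{t=0}^{S-1}\E\,a_v(X_t)\le\frac{200AB}{\kappa}\,S\zeta .
\end{equation}
Scale so that $\zeta=1$. Choose $q\le2N$ and $\omega_0\in(2\pi/q)\mathbb Z$ with $|\omega-\omega_0|\le\phi(\omega)$. By \eqref{eq:eigen}, $\|e^{i\omega_0}Pv-v\|_\infty\le1+A\le2A$. The functions $w_t=\operatorname{Re}(e^{i\omega_0t}v)$ therefore take values in $[-S,S]$ and satisfy $\|Pw_{t+1}-w_t\|_\infty\le2A$.

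There are at most $2N$ distinct $w_t$. Apply Step 1 to each and project the resulting points onto $[-S,S]$. This gives a set $\calC\subset[-S,S]$ of at most $2N^2$ points with
\[
 \dist(Pw_t(x),\calC)\le2a_{w_t}(x)/\kappa+1\qquad\text{for all }t,x .
\]
Define a convex function $\Phi$ by
\[
 \Phi'(y)=\sum_{y_0\in\calC}\operatorname{sgn}(y-y_0)\log(1+|y-y_0|).
\]
It is $B$-Lipschitz on $[-S,S]$.

Fix $t$ and $x$, and write $w=w_{t+1}$, $\bar w=Pw(x)$, $a=a_w(x)$ and $h=2a/\kappa+2$. Then $\Phi''(y)\ge1/(|y-\bar w|+h)$. Define $F$ on $[0,\infty)$ by $F(0)=F'(0)=0$ and $F''(s)=1/(s+h)$. Taylor's formula and Jensen's inequality give
\[
 P(\Phi\circ w)(x)-\Phi(\bar w)\ge\int F(|w-\bar w|)\dd\sP(x)\ge F(a)\ge\frac{a^2}{2(a+h)}\ge\frac{\kappa(a-1)}{10}.
\]
The last step is trivial for $a\le1$, and uses $a+h\le5a/\kappa$ otherwise. Next, \eqref{eq:star} with $y=\Phi(\bar w)$ gives
\[
 |(P'-P)(\Phi\circ w)(x)|\le\alpha B(a+2)\le\kappa(a+2)/20 .
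\]
Also $\Phi(\bar w)\ge\Phi(w_t(x))-2AB$. Combining the three estimates,
\[
 P'(\Phi\circ w_{t+1})(x)-\Phi(w_t(x))\ge\frac\kappa{20}\,a_{w_{t+1}}(x)-3AB .
\]
Put $x=X_t$, take expectations and sum over $t<S$. The left side telescopes to at most $2BS$, so $\sum_{t<S}\E\,a_{w_{t+1}}(X_t)\le100ABS/\kappa$. The same argument applies to the imaginary parts. Since $a_v$ is unchanged when $v$ is multiplied by a phase, adding the two bounds proves \eqref{eq:variation}.

\smallskip\noindent\textit{Step 4: decomposition into approximate eigenfunctions.}
Let $u_0$ be the indicator of a measurable set, let $u_s=P^su_0$, and let $X_0\sim\mu$. We have $(P')^t-P^t=\sum_{s<t}(P')^{t-1-s}(P'-P)P^s$. Together with \eqref{eq:star} and $t\le J$, this gives
\begin{equation}\label{eq:hybrid}
 \Big|\int\big((P')^t-P^t\big)u_0\dd\mu\Big|\le\alpha+\alpha\sum_{s=0}^{t-1}\E\,a_{u_s}(X_{t-1-s}).
\end{equation}
Split the sum into at most $\log_2(2J)$ blocks $\{s<t:S\le s+1<2S\}$, where $S\le t$ is a power of two.

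Fix a block. Let $r=e^{-1/S}$ and $\mathcal R_\omega=(I-re^{i\omega}P)^{-1}$. If $v=\mathcal R_\omega f$, then $\|v\|_\infty\le\|f\|_\infty/(1-r)\le2S\|f\|_\infty$, and
\[
 \|e^{i\omega}Pv-v\|_\infty=\|(1-r)e^{i\omega}Pv-f\|_\infty\le2\|f\|_\infty .
\]
By \eqref{eq:eigen}, the operator norm of $\mathcal R_\omega$ is at most $G(\omega)\coloneqq\min\{2S,2A/\phi(\omega)\}$. Taking $f=\mathcal R_\omega u_0$ shows that
\[
 v_\omega\coloneqq\mathcal R_\omega^2u_0=\sum_{s\ge0}(s+1)r^se^{is\omega}u_s
\]
satisfies the hypotheses of Step 3 with $\zeta=2G(\omega)$.

For $s$ in the block, Fourier inversion and the seminorm property give
\[
 a_{u_s}\le\frac{e^2}{2\pi S}\int_{-\pi}^{\pi}a_{v_\omega}\dd\omega .
\]
The corresponding times $t-1-s$ are consecutive, and there are at most $S$ of them. By \eqref{eq:variation}, the block contributes at most $cAB\kappa^{-1}\int_{-\pi}^\pi G\dd\omega$ to the sum. Finally,
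\[
 \int_{-\pi}^\pi G\dd\omega\le\sum_{q=1}^{2N}\int_{-\pi}^{\pi}2A\min\Big\{S,\frac1{\dist(q\omega,2\pi\mathbb Z)}\Big\}\dd\omega
 =8NA\big(1+\log(\pi S)\big).
\]
Each block thus contributes at most $cN^9\kappa^{-5}\log^2(2J)$, and \eqref{eq:hybrid} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:free}}]
Let $k=jm$. Times $t\le k$ are covered by $\delta_k(\eps)$. For $t>k$, let $\mu,\nu$ be the laws at time $t-k$ on the two datasets. By \eqref{eq:basic}, (F1) and Lemma~\ref{lem:coupling},
\begin{equation}\label{eq:split}
 \sE_\eps\big(\sK^k\mu\|(\sK')^k\nu\big)\le\TV(\sK^k\mu,\sK^k\nu)+\sE_\eps\big(\sK^k\nu\|(\sK')^k\nu\big)
 \le\gamma_m^j\delta_\infty(0)+\delta_k(\eps).
\end{equation}
Taking $\eps=0$ and $j=1$ gives $\delta_\infty(0)\le\delta_m(0)/(1-\gamma_m)$. Also $\delta_\infty(0)\le\gamma_1$, because the two positions just before the last noise are always within $D+2L$ of each other. This proves \eqref{eq:window}.

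For \eqref{eq:strict} we refine the recursion of \cite{AD}. The two laws at any time are within $\tau$ in total variation, so they can be written as
\[
 \mu=(1-\tau)\pi+\tau\mu_1,\qquad\nu=(1-\tau)\pi+\tau\nu_1
\]
for some laws $\pi,\mu_1,\nu_1$. Condition on the next batch. If it avoids the differing entry, (F1) bounds the new divergence by $\theta\sE_\eps(\mu\|\nu)$. Otherwise, joint convexity bounds it by $(1-\tau)\theta_\eps(\Delta)+\tau\theta$. Therefore
\[
 \sE_\eps(\sK\mu\|\sK'\nu)\le(1-p)\theta\,\sE_\eps(\mu\|\nu)+p\big[\tau\theta+(1-\tau)\theta_\eps(\Delta)\big].
\]
Iterating from equal initial laws gives \eqref{eq:strict}.

If $L\le D$, then $x=2m_*L/D$ lies in $[1,2]$. Hence $m_*L^2\le\Lambda$ and $(D+2m_*L)^2/m_*=2\Lambda(1+x)^2/x\le9\Lambda$. This gives $1-\gamma_{m_*}\ge\kappa_*$, and \eqref{eq:explicit} follows from \eqref{eq:window} and \eqref{eq:windowTV}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
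Let $E=H+\Delta\sqrt\Lambda$. We use the elementary bounds
\[
 H\ge\log(1+\Lambda),\qquad H\ge\min\{d,\Lambda\}\log2,\qquad L^2\le\Lambda,\qquad\Delta^2\le2E,
\]
and $Q(\frac32\sqrt x)\ge e^{-cx}$ for $x\ge1$. If $d>\Lambda$, they reduce the claim to \eqref{eq:explicit}.

Assume $d\le\Lambda$. Let $m=\lceil d/L^2\rceil$, so that $1\le mL^2\le2\Lambda$. We will apply Proposition~\ref{prop:perturb} to $\sP=\sK^m$ and $\sP'=(\sK')^m$.

\smallskip\noindent\textit{The horizon.}
Let $j=\lceil1/\kappa_*\rceil$ and $J=\lceil j\Lambda\rceil$. Then $\gamma_{m_*}^j\le1/2$ and $jm_*\le Jm$. So \eqref{eq:window} gives $\delta_\infty(0)\le2\delta_{Jm}(0)$. Moreover, $\log(2J)\le c\Lambda$.

\smallskip\noindent\textit{Hypothesis (a).}
We have $\sP=\sG_m\circ\Psi$, where $\Psi(w)$ is the law of $\psi_{B_1}(w)$. All points $\psi_B(w)$ lie in one ball $\Xi$ of radius $2D$. Let $\rho=\sqrt{md}\ge d/L$. By the volumetric covering bound, $\Xi$ is a union of
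\[
 N\le(1+8D/\rho)^d\le(1+8\Lambda/d)^d\le e^{8H}
\]
sets of diameter at most $\rho$. Since $(m-1)L^2\le d$, we have $(m-1)L\le\rho$. Lemma~\ref{lem:coupling} then gives (a) with $\kappa=1-\theta_0(3\sqrt d)\ge e^{-cH}$.

\smallskip\noindent\textit{Hypothesis (b).}
Take $q=2+\Lambda/E$. Then $q\le e^{cE}$, $q\Delta^2\le5E$ and $J^{1/q}\le e^{cE}$. In particular, $mv_q\le e^{cE}/n^2$. We may assume $mv_q\le1$, since otherwise $n\le e^{cE}$ and there is nothing to prove.

By Lemma~\ref{lem:window}, the density $M$ of $\sP'(x)$ with respect to $\sP(x)$ satisfies $\|M-1\|_q\le\sqrt{2mv_q}$. Let $\alpha=J^{1/q}\sqrt{2mv_q}\le e^{cE}/n$. Then
\[
 \int|M-1|\,\mathbf 1_{\{|M-1|>\alpha\}}\dd\sP(x)\le\alpha^{1-q}\|M-1\|_q^q\le\alpha/J,
\]
which gives (b).

\smallskip\noindent\textit{Conclusion.}
Write a time $t\le Jm$ as $t_0+lm$ with $t_0<m$ and $l\le J$. Let $\mu,\nu$ be the two laws at time $t_0$. Then
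\[
 \TV\big(\sP^l\mu,(\sP')^l\nu\big)\le\TV(\mu,\nu)+\TV\big(\sP^l\nu,(\sP')^l\nu\big)
 \le\delta_m(0)+cN^9\kappa^{-5}\Lambda^3\alpha .
\]
By \eqref{eq:windowTV} and the bounds above, both terms are at most $e^{cE}/n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:realize}}]
Let $\nu$ be the sum of the laws of $W_0,\dots,W_{T-1}$ over all datasets in $[r]^n$. It is a finite measure. Replace the fields $f_i$ by fields $\tilde f_i$, one iteration at a time, starting from the last. Since $\theta_0(x)\le x$, the law of $W_T$ changes by at most $\sum_i\int\|f_i-\tilde f_i\|\dd\nu$. It thus suffices to approximate each $f_i$ in $L^1(\nu)$.

Fix $\zeta>0$. By Lusin's theorem, $f_i$ is within $\zeta$ in $L^1(\nu)$ of a continuous, compactly supported field $g$ with $\|g\|\le L$. Choose a grid of cubes with $\nu$-null faces, so fine that $g$ varies by at most $\zeta$ on each cube. For each cube $I$, with center $z_I$, take a smooth cutoff $\chi_I$ that is supported in the interior of $I$ and equals $1$ on a smaller open cube. Choose the smaller cubes so that together they miss at most $\zeta$ of the mass of $\nu$. Define
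\[
 \ell(w,i)=-\eta^{-1}\sum_I\chi_I(w)\langle g(z_I),w\rangle .
\]
The field $-\eta\Clip(\nabla\ell(\cdot,i))$ equals $g(z_I)$ on the smaller cube in $I$, and has norm at most $L$ everywhere. Its $L^1(\nu)$ distance from $f_i$ is at most $\zeta(1+\nu(\R^d)+2L)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:curve}}]
Identify $\R^{2k}$ with $\mathbb C^k$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $[1,2]$. The curve $\Gamma_0(t)=k^{-1/2}(e^{i\omega_jt})_{j\le k}$ has constant speed $\bar\omega\in[1,2]$. So $F(t)=\|\Gamma_0(t)-\Gamma_0(0)\|$ is $2$-Lipschitz.

Fix $t\ge1/2$, and let $y_j\in[-\pi,\pi)$ be the residue of $\omega_jt$ modulo $2\pi$. Each $y_j$ has density at most $1/(2\pi)+1/t\le2.2$. Since $|e^{iy}-1|\ge2|y|/\pi$ on $[-\pi,\pi]$, the event $F(t)\le2\beta$ forces $\|y\|\le\pi\beta\sqrt k$. A ball of radius $r\sqrt k$ in $\R^k$ has volume at most $(\sqrt{2\pi e}\,r)^k$. Hence this event has probability at most $(29\beta)^k$.

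The interval $[1/2,\bar s/R]$, if nonempty, has a $(\beta/2)$-net of at most $\bar s/(\beta R)=(30\beta)^{-k}$ points. By a union bound, some choice of frequencies has $F>2\beta$ on the net, and so $F\ge\beta$ on the interval.

Set $\Gamma(s)=R\,\Gamma_0(s/(R\bar\omega))$. The derivative bounds hold because the numbers $\omega_j/\bar\omega$ are at most $2$ and have mean square $1$. Moreover, $\|\Gamma(s)-\Gamma(s')\|=RF(|s-s'|/(R\bar\omega))$. For $R\le|s-s'|\le\bar s$, this is at least $\beta R$. For $|s-s'|\le R$, all phase differences are at most $2$, so it is at least $2|s-s'|/\pi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
By Lemma~\ref{lem:realize}, we may assign to each sample any Borel field of norm at most $L$. We may also work in any dimension $d_0\le d$, because projecting onto a set $\calW\subset\R^{d_0}$ discards the other coordinates.

We first prove \eqref{eq:lower1}. Set
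\begin{gather*}
 k=\min\big\{\max\{1,\lfloor d/2\rfloor\},\lfloor\Lambda/\Lambda_0\rfloor\big\},\qquad
 L_0=\min\{L,\sqrt k\},\qquad y=L_0D/k,\\
 \beta=y^{-1/2},\qquad R=D/4,\qquad\rho=\beta R/8,\qquad M=y^{k/4}.
\end{gather*}
Since $D\ge\sqrt\Lambda$, we have $y\ge\sqrt{\Lambda/k}\ge\sqrt{\Lambda_0}$. So we can make $y$ exceed any absolute constant by choosing $\Lambda_0$ large. In particular, $\beta\le1/240$ and
\begin{equation}\label{eq:params}
 L_0\rho=\frac{k\sqrt y}{32}\ge2\cdot10^5k,\qquad
 \rho\ge\frac{\sqrt{ky}}{32}\ge L_0,\qquad
 \bar s=8\rho(30\beta)^{-k}\ge8\rho M\ge64\rho .
\end{equation}
If $d\ge2$, let $d_0=2k$ and take $\Gamma$ from Lemma~\ref{lem:curve}. If $d=1$, let $d_0=1$ and $\Gamma(s)=s$; this curve has the same properties on $[-\bar s/2,\bar s/2]$. Let $\calW$ be the ball of radius $D/2$ about the origin of $\R^{d_0}$, and let $W_0=\Gamma(0)$.

\smallskip\noindent\textit{Step 1: a coordinate along the curve.}
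Let $|s_0|\le\bar s/4$ and $\|z-\Gamma(s_0)\|<4\rho$. Then $z\in\calW$. Any minimizer $s\in[-\bar s/2,\bar s/2]$ of $\|z-\Gamma(s)\|$ satisfies $\|\Gamma(s)-\Gamma(s_0)\|<8\rho=\beta R$. Hence $|s-s_0|<16\rho\le\bar s/4$. On this interval, $\frac12\|z-\Gamma(s)\|^2$ has second derivative
\[
 g=1-\langle z-\Gamma(s),\Gamma''(s)\rangle\ge1-5\beta>0 .
\]
So the minimizer $s(z)$ is unique and interior. By the implicit function theorem it is smooth, with $\nabla s=\Gamma'(s)/g$.

At $s=s(z)$ we have $|g-1|\le\beta$ and $\|\Gamma'(s)-\Gamma'(s_0)\|\le4\beta$. Also $\nabla g=-\Gamma''-\langle z-\Gamma,\Gamma'''\rangle\nabla s$ has norm at most $2/(R(1-\beta))$. Consequently, on the whole ball $\|z-\Gamma(s_0)\|<4\rho$,
\begin{equation}\label{eq:chart}
 \|\nabla s-\Gamma'(s_0)\|\le1/2,\qquad\|\nabla^2s\|_{\mathrm{op}}\le5/R .
\end{equation}
Let $\calT$ be the set of points $w$ in these balls with $|s(w)|\le\bar s/4$ and $\|w-\Gamma(s(w))\|\le\rho$. For $w\in\calT$, write $u=\Gamma'(s(w))$ and $v=w-\Gamma(s(w))$. These two vectors are orthogonal.

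\smallskip\noindent\textit{Step 2: the fields.}
Let $a=L_0/(2\rho)\le1/2$, and let $\tilde Z=Z\mathbf 1_{\{\|Z\|\le\rho\}}$ for a standard Gaussian $Z$ in $\R^{d_0}$. For $w\in\calT$ and $|h|\le L_0/2$, define
\[
 F_w(h)=\E\,s(w-av+hu+\tilde Z)-s(w).
\]
The argument of $s$ is within $3\rho$ of $\Gamma(s(w))$, so \eqref{eq:chart} gives $F_w'\in[1/2,3/2]$. Moving toward the nearest point of the curve does not change that point, so $s(w-av)=s(w)$. Since $\E\tilde Z=0$ and $\E\|\tilde Z\|^2\le2k$, Taylor's formula gives $|F_w(0)|\le5k/R\le L_0/8$. Thus $F_w$ has a unique zero $h(w)$. It lies in $[-L_0/4,L_0/4]$ and is continuous in $w$.

On $\calT$, define
\[
 f_0(w)=-av+h(w)u,\qquad f_\pm(w)=f_0(w)\pm(L_0/4)u,
\]
and let all three fields vanish elsewhere. Their norms are at most $L_0\le L$.

Let $j=\lceil n/M\rceil$. Let $\mathcal X^\pm$ be the dataset whose first $j$ samples have field $f_\pm$ and whose other samples have field $f_0$. The fraction $\xi$ of a batch that comes from the first $j$ samples has mean $\bar\xi=j/n\ge1/M$. We run
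\[
 T=\lceil10^5k/(\bar\xi L_0)^2\rceil
\]
iterations. By \eqref{eq:params}, $T\le\rho/(\bar\xi^2L_0)$. Therefore
\begin{equation}\label{eq:T}
 T\bar\xi L_0\le\bar s/8,\qquad Ta\le M^2,\qquad T\le M^2\rho^2 .
\end{equation}

\smallskip\noindent\textit{Step 3: the iterate stays near the curve.}
Replace each $Z_t$ by its truncation $\tilde Z_t$. This changes the trajectory with probability at most
\[
 T\,2^ke^{-\rho^2/4}\le8M^22^ke^{-\rho^2/8}\le8\big(2\sqrt y\,e^{-y/8192}\big)^k\le0.01 .
\]
Stop the truncated process when it first leaves $\calT$. From $w\in\calT$ it moves to
\[
 w^+=w-av+h'u+\tilde Z,\qquad h'=h(w)\pm\xi L_0/4 .
\]
This point lies in one of the balls of Step 1. So the projection is inactive and $s(w^+)$ is defined.

Let $V(z)=\exp(a\|z-\Gamma(s(z))\|^2/2)$. We have $\|w^+-\Gamma(s(w^+))\|\le\|w^+-\Gamma(s(w))\|$, and $\tilde Z=\E[Z|\tilde Z]$ by symmetry. Conditionally on $\xi$, Jensen's inequality gives
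\begin{align*}
 \E V(w^+)&\le\E\exp\big(\tfrac a2\|(1-a)v+h'u+Z\|^2\big)\\
 &=(1-a)^{-d_0/2}\,V(w)^{1-a}\exp\Big(\frac{a\,(h')^2}{2(1-a)}\Big)
 \le V(w)^{1-a}e^{3ka}\le V(w)+ae^{3k}.
\end{align*}
Here we used $d_0\le2k$, $(h')^2\le k/4$ and the weighted AM--GM inequality. So the stopped process has $\E V\le1+Tae^{3k}$ at time $T$. By Markov's inequality and \eqref{eq:T}, its distance from the curve exceeds $\rho$ by time $T$ with probability at most
\[
 (1+M^2e^{3k})\,e^{-L_0\rho/4}\le\big(2\sqrt y\,e^{3-\sqrt y/128}\big)^k\le0.01 .
\]

\smallskip\noindent\textit{Step 4: the position reveals the dataset.}
Consider $\mathcal X^\pm$ before the stopping time. The increment of $\pm s(W_t)$ has conditional mean $\pm\E F_w(h')\in[\bar\xi L_0/8,\,3\bar\xi L_0/8]$. By \eqref{eq:chart}, its conditional second moment is at most $\frac94(L_0^2/4+2k)\le6k$. By Doob's maximal inequality, the martingale part exceeds $T\bar\xi L_0/16$ in absolute value by time $T$ with probability at most
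\[
 \frac{6kT}{(T\bar\xi L_0/16)^2}\le0.02 .
\]
Outside the three exceptional events, the stopped process satisfies $|s(W_t)|\le T\bar\xi L_0/2<\bar s/4$ for all $t\le T$. Hence it never leaves $\calT$, and $\pm s(W_T)\ge T\bar\xi L_0/16>0$.

The event $\{W_T\in\calT,\ s(W_T)>0\}$ thus has probability at least $0.96$ under $\mathcal X^+$ and at most $0.04$ under $\mathcal X^-$. By Lemma~\ref{lem:realize}, there are $C^\infty$ losses for which the two output laws are at total variation distance at least $1/2$. The datasets differ in $j$ entries, so the triangle inequality gives
\[
 \delta_\infty(0)\ge\frac1{2j}\ge\frac14\min\{1,M/n\}.
\]
It remains to check that $\log M\ge\frac k8\log(\Lambda/k)$ is at least $c_1H$. If $k=\max\{1,\lfloor d/2\rfloor\}$, then $k\ge d/3$ and $(\Lambda/k)^2\ge1+\Lambda/d$. Otherwise, $k\ge\Lambda/(2\Lambda_0)\ge H/(2\Lambda_0)$ and $\log(\Lambda/k)\ge1$. In both cases \eqref{eq:lower1} follows.

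\smallskip
To prove \eqref{eq:lower2}, let $h=L/2$ and $\calW=[-h,h]$. In the first dataset, every sample has the field $h-w$ for $w\ge0$ and $-h-w$ for $w<0$. In the second, one sample has the field $-w$ for $w<0$ instead.

The sign of $W_t$ is then a two-state Markov chain. On the first dataset, both switching probabilities equal $Q(h)$. On the second, the probability of switching to the nonnegative side is $rQ(h)$, where
\[
 r=1+p\Big(\frac{Q(h-h/b)}{Q(h)}-1\Big)\ge1+p\big(e^{h^2/(2b)}-1\big).
\]
The inequality holds because $e^{x^2/2}Q(x)$ is decreasing. As $t\to\infty$, the probabilities of $\{W_t\ge0\}$ tend to $1/2$ and $r/(1+r)$, respectively. These differ by at least $\min\{1,r-1\}/6$. Lemma~\ref{lem:realize} again allows $C^\infty$ losses.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:reg}}]
We use a weighted distance in the manner of Hairer and Mattingly \cite{HM}. Let $\kappa=\kappa_\lambda$, $D_\lambda=2L/\lambda$, $\beta=\kappa/(2D_\lambda)$ and $U(r)=(1+\beta r)\mathbf 1_{\{r>0\}}$. Run the coupling of Lemma~\ref{lem:coupling} from distance $r>0$. Since $(1-\lambda)^m\le1/2$, we have $\E R_m\le r/2+D_\lambda$.

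If $r\le4D_\lambda$, then $(r+2mL)/\sqrt m\le12L/\sqrt\lambda$. So $\Prob(R_m>0)\le1-\kappa$, and
\[
 \E U(R_m)\le1-\kappa/2+\beta r/2\le(1-\kappa/2)U(r).
\]
If $r>4D_\lambda$, then $\beta r>2\kappa$, and
\[
 \E U(R_m)\le1+3\beta r/4\le(1-\kappa/6)U(r).
\]
Thus $\E U$ contracts by a factor $1-\kappa/6$ every $m$ steps.

Two runs on neighboring datasets with the same start, batches and noise stay within $D_\lambda$ of each other at all times. Hence their laws $\mu,\nu$ at any time satisfy
\[
 \TV(\sK^{jm}\mu,\sK^{jm}\nu)\le(1-\kappa/6)^jU(D_\lambda)\le\tfrac32(1-\kappa/6)^j .
\]
The first inequality in \eqref{eq:split} now gives the theorem.
\end{proof}

\end{document}
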